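\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{times,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}
\newtheorem{prn}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE\bf Generic Exponential Convergence and Exact Rates of Infinite-Dimensional Port-Hamiltonian Primal-Dual Gradient Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The port-Hamiltonian primal-dual gradient dynamics for finite-horizon optimal control of $\dot x=Ax+Bu$ contain positive definite weighting matrices. For the strictly convex costs of \cite{IS} these matrices only fix a norm. We show that they decide convergence when the cost penalizes just the control and an output $Cx$. For arbitrary $A$ and arbitrary nonzero $B$ and $C$, almost every choice of weights gives global exponential convergence on every horizon, also for nonquadratic costs. One scalar output is enough, and neither controllability nor observability is needed. The estimate is uniform in the horizon exactly when the system is stabilizable and detectable. For prescribed weights we give necessary and sufficient tests for convergence and for exponential convergence. Identity weights can produce permanent oscillations for a controllable and observable system. Finally, if the wave speeds defined by the weights are commensurate, convergence that is not exponential has worst-case order exactly $\tau^{-1/(2k)}$ for an integer $k\ge1$. Every $k$ occurs, and for incommensurate speeds convergence can be arbitrarily slow.
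\end{abstract}

\section{Introduction}

One way to reduce the cost of Model Predictive Control is to run the optimizer for a limited time only \cite{RMD}. It then matters how fast the optimizer converges, and whether this speed survives long horizons. The continuous-time primal-dual gradient algorithm \cite{AHU} is a natural candidate because it is a port-Hamiltonian system \cite{SDS}. Gernandt and Schaller \cite{GS} carried this structure over to optimal control. Under strong convexity they proved global asymptotic stability, together with exponential stability that is local in general and global for quadratic costs. Van der Schaft \cite{vdS} gave a simpler version, a partial differential equation in physical and algorithmic time with weighting matrices $X,U,P$. Iftime and van der Schaft \cite{IS} proved that this equation is well posed and that, for strictly convex costs, its relatively compact orbits converge. They also found a controllable system for which no global exponential estimate holds.

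These results require curvature of the cost in every state direction. The standard cost $|Cx|^2+|u|^2$ has none along $\ker C$, although its optimal control is unique. Dissipation can then reach some directions only indirectly. This leads to the question of the present paper: \emph{can the weights make up for the missing curvature, and what happens if they are chosen badly?}

The main answer is Theorem~\ref{thm:generic}. If $B\ne0$ and $C\ne0$, all weights outside an algebraic hypersurface give global exponential convergence, for all horizons at once. The usual system-theoretic hypotheses enter only in the dependence on the horizon. Theorem~\ref{thm:test} gives exact tests for prescribed weights. For identity weights, exponential convergence requires observability of $(C,A-A^\top)$, which already fails for the linearized inverted pendulum. Theorem~\ref{thm:rates} lists all possible rates when the wave speeds are commensurate, as they are for identity weights. We also find the exact rate in the example of \cite{IS}.

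Several ingredients have precedents. In finite dimensions, Holding and Lestas \cite{HL} showed that the limiting oscillations of saddle-point dynamics solve a linear equation, and You and Mallada \cite{YM} expressed convergence through observability. Our standing waves are the counterpart of those oscillations. Kalman-type conditions for partially damped hyperbolic systems with given coefficients appear in \cite{BZ,CLSZ,RZ}, and the splitting of high-frequency observability into blocks of equal speed appears in \cite{CLW}. Bounds on the optimality system that are uniform in the horizon, under stabilizability and detectability, are proved in \cite{GSS}. They correspond to frequency zero in our analysis. The additional step here is to show that finitely many weight parameters remove the obstructions at all other frequencies, for every system and every horizon. To our knowledge, this result and the classification of rates are new. Further sources are credited where they are used.

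\medskip\noindent
\textbf{Notation} Dots are derivatives in physical time $t$, and primes are derivatives in algorithmic time $\tau$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm or an operator norm. The relation $f\lesssim g$ means $f\le Mg$ for a constant $M$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Rates refer to $\tau\ge1$. Spaces are complexified in frequency-domain statements.

\section{Preliminaries}

\subsection{Port-Hamiltonian Error Dynamics}

Let $T>0$, $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{l\times n}$ and $x_0\in\R^n$. We study the problem
\begin{equation}\label{eq:ocp}
\min_{u\in L^2(0,T;\R^m)}\int_0^TK(x,u)\,dt,\qquad \dot x=Ax+Bu,\quad x(0)=x_0,
\end{equation}
under two standing assumptions, in which $C=0$ is allowed.

\begin{ass}\label{ass:lip}
$K\in C^1(\R^n\times\R^m;\R)$, and $\nabla K$ has a global Lipschitz constant $L$.
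\end{ass}
\begin{ass}\label{ass:conv}
$K(x,u)-\frac\mu2(|Cx|^2+|u|^2)$ is convex for some $\mu>0$.
\end{ass}
\begin{deff}
$K$ is an \emph{output cost} if, in addition, it depends on $x$ only through $Cx$.
\end{deff}

The basic output cost is $K_0=\frac12(|Cx|^2+|u|^2)$. Our necessary conditions concern output costs, since other costs may supply additional dissipation.

Fix symmetric positive definite matrices $X,U,P$. The dynamics of \cite{vdS,IS} are
\begin{equation}\label{eq:pde}
Xx'=-\dot p-A^\top p-K_x,\quad Uu'=-B^\top p-K_u,\quad Pp'=-\dot x+Ax+Bu,
\end{equation}
with $x(0,\tau)=x_0$ and $p(T,\tau)=0$. As a function of $u$, the cost in \eqref{eq:ocp} is differentiable and strongly convex. Its gradient is $K_u+B^\top p$, where $p$ solves the adjoint equation. Hence \eqref{eq:pde} has exactly one equilibrium $(x_\star,u_\star,p_\star)$, and it solves \eqref{eq:ocp}.

From now on $\eta=(x,u,p)$ denotes the \emph{deviation} from this equilibrium. It lies in $\cX:=L^2(0,T;\R^{n+m+n})$ and satisfies
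\begin{equation}\label{eq:error}
W\eta'=J\eta-F(\eta),\qquad W:=\diag(X,U,P),
\end{equation}
where
\begin{align*}
J\eta&:=(-\dot p-A^\top p,\,-B^\top p,\,-\dot x+Ax+Bu),\\
D(J)&:=\{\eta\in\cX:\ x,p\in H^1,\ x(0)=0,\ p(T)=0\},\\
F(\eta)&:=\bigl(\nabla K(x_\star+x,u_\star+u)-\nabla K(x_\star,u_\star),\,0\bigr).
\end{align*}
Put $\|\eta\|_W^2:=\langle W\eta,\eta\rangle$, $\|\eta\|_J:=\|\eta\|+\|J\eta\|$ and $\cC\eta:=(Cx,u)$.

The operator $J$ is skew-adjoint \cite[Proposition 1]{IS}, and $F$ is monotone and Lipschitz. Thus $W^{-1}(F-J)$ is maximal monotone for $\|\cdot\|_W$. As in \cite[Theorem 3]{IS}, the generation theorem \cite[Th\'eor\`eme 3.1]{Brezis} gives the following facts, for which strict convexity is not needed. Equation \eqref{eq:error} defines a semigroup of $\|\cdot\|_W$-contractions on $\cX$. If $\eta_0\in D(J)$, the solution is Lipschitz, stays in $D(J)$, and satisfies \eqref{eq:error} almost everywhere, with
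\begin{equation}\label{eq:energy}
\|\eta'(\tau)\|\lesssim\|\eta_0\|_J,\qquad V'(\tau)=-\mathscr D(\eta(\tau)).
\end{equation}
Here $V(\tau):=\frac12\|\eta(\tau)\|_W^2$ is the shifted Hamiltonian and $\mathscr D(\eta):=\langle F(\eta),\eta\rangle$. Assumption~\ref{ass:conv} and the cocoercivity of Lipschitz gradients of convex functions give
\begin{equation}\label{eq:F}
\langle F(\eta)-F(\zeta),\eta-\zeta\rangle\ge\mu\|\cC(\eta-\zeta)\|^2,\qquad \|F(\eta)\|^2\le L\,\mathscr D(\eta).
\end{equation}
An output cost equals $\ell(Cx,u)$, where $\ell(y,u):=K(C^+y,u)$ and $C^+$ is the pseudoinverse. Since $\nabla\ell$ is Lipschitz, in that case
\begin{equation}\label{eq:Fout}
F(\eta)=\cC^*F_1(\eta),\qquad \|F_1(\eta)\|\lesssim\|\cC\eta\|.
\end{equation}

\begin{deff}
The dynamics \emph{converge} if $\|\eta(\tau)\|\to0$ for every $\eta_0\in\cX$. They \emph{converge exponentially} if there are $M,\gamma>0$ such that
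\begin{equation}\label{eq:exp}
\|\eta(\tau)\|\le Me^{-\gamma\tau}\|\eta_0\|,\qquad \eta_0\in\cX,\ \tau\ge0.
\end{equation}
The estimate is \emph{horizon-uniform} if $M$ and $\gamma$ can be chosen independently of $T\ge1$ and $x_0$. The \emph{worst-case error} is the nonincreasing function
\[
r_K(\tau):=\sup\bigl\{\|\eta(\tau)\|_W/\|\eta_0\|_J:\ 0\ne\eta_0\in D(J)\bigr\}.
\]
\end{deff}

\subsection{Frequency-Domain Preliminaries}

For $\omega\in\R$, let $\cT_\omega:=i\omega W-J$, a skew-adjoint operator with domain $D(J)$. Two lemmas reduce the nonlinear dynamics to estimates on $\cT_\omega$. The constants in \eqref{eq:energy}--\eqref{eq:Fout}, in \eqref{eq:doubling} and in Lemma~\ref{lem:lower} depend only on $L$, $\mu$, $C$ and bounds for $W^{\pm1}$. In particular they do not depend on $T$ or $x_0$.

The first lemma uses the time cutoff of \cite{BuZw,Miller}. For linear equations its polynomial part is known from \cite{BT,CPSST}. A related nonlinear result in \cite{PS} allows saturated damping, but obtains the sharp linear rate from a resolvent bound only for nearly linear damping or separated eigenvalues.

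\begin{lemma}\label{lem:upper}
Suppose that for every $\Lambda\ge1$ there is $\kappa=\kappa(\Lambda)\ge1$ such that one of the following holds for all $|\omega|\le\Lambda$:
\begin{itemize}
\item[(a)] $\|\zeta\|\le\kappa(\|\cT_\omega\zeta\|+\|\cC\zeta\|)$ for all $\zeta\in D(J)$;
\item[(b)] $K$ is an output cost and $\|(\cT_\omega+\cC^*\cC)^{-1}\|\le\kappa^2$.
\end{itemize}
Then the dynamics converge. If $\kappa$ is bounded, \eqref{eq:exp} holds with constants that depend on $T$ and $x_0$ only through $\sup\kappa$. If $\kappa(\Lambda)\lesssim\Lambda^k$ with $k>0$, then $r_K(\tau)\lesssim\tau^{-1/(2k)}$.
\end{lemma}

\begin{proof}
Write $F=\mathcal E\widetilde F$, with $(\mathcal E,\widetilde F)=(I,F)$ in case (a) and $(\mathcal E,\widetilde F)=(\cC^*,F_1)$ in case (b). In both cases $\|\widetilde F(\eta)\|^2+\|\cC\eta\|^2\lesssim\mathscr D(\eta)$. Moreover, for $|\omega|\le\Lambda$, $\zeta\in D(J)$ and every $g$,
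\begin{equation}\label{eq:freq}
\|\zeta\|\le\kappa^2\|\cT_\omega\zeta+\mathcal Eg\|+\kappa(\|g\|+\|\cC\zeta\|).
\end{equation}
In case (a) this is the triangle inequality. In case (b), let $R:=(\cT_\omega+\cC^*\cC)^{-1}$. The identity $\|\cC R^*h\|^2=\re\langle h,R^*h\rangle$ gives $\|R\,\cC^*\|\le\kappa$. Then \eqref{eq:freq} follows from $\zeta=R(\cT_\omega\zeta+\cC^*g)+R\,\cC^*(\cC\zeta-g)$.

Let $\eta_0\in D(J)$ and $b\ge\kappa^2$. Fix a real $\chi\in C_c^\infty(1,2)$ with $\int\chi^2=1$, and set
\[
\zeta=\chi(\tau/b)\eta,\qquad g=\chi(\tau/b)\widetilde F(\eta),\qquad h=b^{-1}\chi'(\tau/b)W\eta .
\]
Then $W\zeta'-J\zeta+\mathcal Eg=h$ on $\R$. Since $J$ is closed, the Fourier transforms in $\tau$ satisfy $\cT_\omega\hat\zeta+\mathcal E\hat g=\hat h$. By \eqref{eq:energy},
\begin{align*}
&\textstyle\int\|\zeta\|^2\,d\tau\gtrsim bV(2b),&&\textstyle\int\|h\|^2\,d\tau\lesssim V(b)/b,\\
&\textstyle\int(\|g\|^2+\|\cC\zeta\|^2)\,d\tau\lesssim V(b),&&\textstyle\int\|\zeta'\|^2\,d\tau\lesssim b\|\eta_0\|_J^2 .
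\end{align*}
Use \eqref{eq:freq} for $|\omega|\le\Lambda$, and $\|\hat\zeta\|\le\Lambda^{-1}\|\omega\hat\zeta\|$ for $|\omega|>\Lambda$. Plancherel's theorem gives, with a constant $M_1\ge1$,
\begin{equation}\label{eq:doubling}
V(2b)\le M_1\frac{\kappa(\Lambda)^2}{b}V(b)+\frac{M_1}{\Lambda^{2}}\|\eta_0\|_J^2,\qquad b\ge\kappa(\Lambda)^2 .
\end{equation}

Letting first $b\to\infty$ and then $\Lambda\to\infty$ shows that $V\to0$. If $\kappa$ is bounded, take $b=2M_1\sup\kappa^2$ and let $\Lambda\to\infty$ to get $V(2b)\le V(0)/2$. Both conclusions extend to all $\eta_0\in\cX$ by density and contractivity, and iterating the second one gives \eqref{eq:exp}.

If $\kappa(\Lambda)\lesssim\Lambda^k$, take $\Lambda=(\varepsilon b)^{1/(2k)}$ for $b\ge1/\varepsilon$, with a fixed $\varepsilon>0$ so small that $M_1\kappa^2/b\le2^{-1-1/k}$. Then $\varphi(b):=b^{1/k}V(b)$ satisfies $\varphi(2b)\le\frac12\varphi(b)+M_2\|\eta_0\|_J^2$. Since $\varphi\lesssim\|\eta_0\|^2$ on $[0,2/\varepsilon]$, we obtain $\varphi\lesssim\|\eta_0\|_J^2$ everywhere.
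\end{proof}

\begin{lemma}\label{lem:lower}
Let $K$ be an output cost. There is $c>0$ with the following property. Suppose that $\zeta\in D(J)$, $\|\zeta\|_W=1$, $0<\delta\le1$, and
\[
\|\cT_\omega\zeta+\cC^*g\|+\|g\|^2+\|\cC\zeta\|^2\le\delta
\]
for some $g$ and some real $\omega$. Then one of the initial values $\re\zeta$, $\im\zeta$ gives $\|\eta(c/\delta)\|_W\ge\frac12$, and $r_K(c/\delta)\gtrsim(1+|\omega|)^{-1}$.
\end{lemma}

\begin{proof}
Let $\vartheta(\tau)$ be the real or the imaginary part of $e^{i\omega\tau}\zeta$. Then $W\vartheta'=J\vartheta-\cC^*g_\tau+f_\tau$, where $\|f_\tau\|$, $\|g_\tau\|^2$ and $\|\cC\vartheta\|^2$ are at most $\delta$. Let $\eta(0)=\vartheta(0)$ and $e:=\eta-\vartheta$, so that $\|e\|_W\le2$. By \eqref{eq:F} and \eqref{eq:Fout},
\begin{align*}
\tfrac12\tfrac{d}{d\tau}\|e\|_W^2&=-\langle F(\eta)-F(\vartheta),e\rangle-\langle F_1(\vartheta)-g_\tau,\cC e\rangle-\langle f_\tau,e\rangle\\
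&\le-\mu\|\cC e\|^2+M\sqrt\delta\,\|\cC e\|+M\delta\le M'\delta .
\end{align*}
Hence $\|e(c/\delta)\|_W\le\frac15$ for small $c$. At that time one of the two choices has $\|\vartheta\|_W\ge1/\sqrt2$, which proves the first claim. The second follows from $\|\zeta\|_J\lesssim1+|\omega|$.
\end{proof}

\section{Convergence for prescribed weights}

\subsection{Standing waves and wave speeds}

Define the real matrices
\[
H_\omega:=\begin{pmatrix}A&\omega P\\-\omega X&-A^\top\end{pmatrix},\qquad N:=\begin{pmatrix}C&0\\0&B^\top\end{pmatrix}.
\]
Write $\zeta=(x,u,iq)$ and $z=(x,q)$. The equation $\cT_\omega\zeta=(f_1,f_2,f_3)$ then reads
\begin{equation}\label{eq:reduce}
\dot z-H_\omega z=(f_3+Bu,\,-if_1),\qquad B^\top q=-if_2-\omega Uu .
\end{equation}

\begin{deff}
A \emph{standing wave} is a nonzero solution, for some real $\omega$, of
\begin{equation}\label{eq:wave}
\dot z=H_\omega z,\qquad Nz=0\ \text{ on }[0,T],\qquad x(0)=0,\quad q(T)=0 .
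\end{equation}
\end{deff}

By \eqref{eq:reduce}, standing waves correspond to the nonzero $\zeta\in D(J)$ with $\cT_\omega\zeta=0$ and $\cC\zeta=0$. The boundary conditions force $\omega\ne0$.

To describe high frequencies, we balance the weights as one balances Gramians \cite{Moore}. There is an invertible $S$ such that
\[
S^\top XS=S^{-1}PS^{-\top}=\Sigma=\diag(\sigma_1I,\dots,\sigma_dI),
\]
where $\sigma_j>0$ and the $\sigma_j^2$ are the distinct eigenvalues of $PX$. The columns of $S$ are eigenvectors of $PX$, and those of $S^{-\top}$ are eigenvectors of $XP$. In the \emph{balanced coordinates} $S^{-1}x$ and $S^\top p$, equation \eqref{eq:pde} keeps its form with $X=P=\Sigma$. It is a hyperbolic system with \emph{wave speeds} $1/\sigma_j$. Partition the balanced matrices like $\Sigma$. Let $A_j$ be the diagonal blocks of $S^{-1}AS$, $B_j$ the row blocks of $S^{-1}B$, and $C_j$ the column blocks of $CS$. With $\Omega_j:=\frac12(A_j-A_j^\top)$, consider the conditions
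\begin{itemize}
\item[(H0)] $(C_j,\Omega_j)$ is observable for every $j$;
\item[(H1)] $\left(\left[\begin{smallmatrix}C_j\\B_j^\top\end{smallmatrix}\right],\Omega_j\right)$ is observable for every $j$.
\end{itemize}
They do not depend on $S$, which is unique up to a block diagonal orthogonal factor once the $\sigma_j$ are ordered.

\begin{prn}\label{prn:average}
Fix $t_1>0$. In balanced coordinates, $e^{H_\omega t}$ is bounded for $|t|\le t_1$, uniformly in $\omega$. For fixed $v,w$, the blocks of $(x,q)=e^{H_\omega t}(v,w)$ satisfy, uniformly on $[0,t_1]$ as $|\omega|\to\infty$,
\begin{equation}\label{eq:average}
\begin{aligned}
x_j(t)&=e^{\Omega_jt}(v_j\cos\omega\sigma_jt+w_j\sin\omega\sigma_jt)+O(1/|\omega|),\\
q_j(t)&=e^{\Omega_jt}(w_j\cos\omega\sigma_jt-v_j\sin\omega\sigma_jt)+O(1/|\omega|).
\end{aligned}
\end{equation}
Under {\rm(H1)} there are $M$ and $\omega_0$ such that
\begin{equation}\label{eq:obs}
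\|z\|\le M\bigl(\|\dot z-H_\omega z\|+\|Cx\|+\|B^\top q\|\bigr)
\end{equation}
for all $z=(x,q)\in H^1(0,t_1)$ and $|\omega|\ge\omega_0$, with norms in $L^2(0,t_1)$. Under {\rm(H0)} the last term can be omitted.
\end{prn}
\begin{proof}
See Appendix~\ref{app:average}.
\end{proof}

\subsection{The convergence tests}

\begin{thm}\label{thm:test}
Fix the weights and the horizon.
\begin{itemize}
\item[(i)] If there is no standing wave, the dynamics converge. They then converge exponentially under {\rm(H0)}, and $r_K(\tau)\lesssim\tau^{-1/2}$ under {\rm(H1)}.
\item[(ii)] Let $K$ be an output cost. If there is a standing wave, the dynamics do not converge. If {\rm(H0)} fails, they do not converge exponentially. If $C=0$, then $r_K(\tau)\gtrsim\tau^{-1/2}$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Suppose that condition (a) of Lemma~\ref{lem:upper} fails for some $\Lambda$ and every $\kappa$. Then there are $\omega_\nu\to\omega$ and unit vectors $\zeta_\nu$ with $\cT_{\omega_\nu}\zeta_\nu\to0$ and $\cC\zeta_\nu\to0$. In particular $u_\nu\to0$. By \eqref{eq:reduce}, $z_\nu$ is bounded in $H^1$, so a subsequence converges uniformly. Its limit is a standing wave, a contradiction. Thus $\kappa(\Lambda)$ is finite for every $\Lambda$.

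With $\rho:=\|\cT_\omega\zeta\|+\|\cC\zeta\|$, equation \eqref{eq:reduce} gives
\begin{equation}\label{eq:rho}
\|\dot z-H_\omega z\|+\|Cx\|+\|u\|\lesssim\rho,\qquad\|B^\top q\|\lesssim(1+|\omega|)\rho .
\end{equation}
By Proposition~\ref{prn:average} with $t_1=T$, we can take $\kappa$ bounded under (H0), and $\kappa(\Lambda)\lesssim\Lambda$ under (H1). Lemma~\ref{lem:upper} yields (i).

(ii) If $\cT_\omega\zeta=0$ and $\cC\zeta=0$, then by \eqref{eq:Fout} the real and imaginary parts of $e^{i\omega\tau}\zeta$ solve \eqref{eq:error}. So a standing wave prevents convergence.

Suppose that (H0) fails, and work in balanced coordinates. Choose $w\ne0$, supported in one block $j$, with $C_je^{\Omega_jt}w_j\equiv0$. Let $\omega=\omega_\nu:=(\nu+\frac12)\pi/(\sigma_jT)$ and $(x^0,q^0)=e^{H_\omega t}(0,w)$. By \eqref{eq:average}, as $\nu\to\infty$ we have $\|Cx^0\|\to0$, $q^0(T)\to0$ and $\|(x^0,q^0)\|^2\to T|w|^2$. Set
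\[
(x,q):=(x^0,q^0)-\tfrac tT\,e^{H_\omega(t-T)}(0,q^0(T)),\qquad u:=-(\omega U)^{-1}B^\top q .
\]
Then $\zeta_\nu=(x,u,iq)$ lies in $D(J)$ and its norm stays away from zero. Also $\cC\zeta_\nu\to0$, and $\cT_{\omega_\nu}\zeta_\nu\to0$ by \eqref{eq:reduce}. Lemma~\ref{lem:lower} with $g=0$ and $\delta\to0$ excludes \eqref{eq:exp}.

If $C=0$, this construction always applies. Since $W^{-1}J$ is skew-adjoint for $\|\cdot\|_W$, it has a spectral point $i\omega$ with $\omega=\omega_\nu+o(1)$. Choose $\zeta$ with $\|\zeta\|_W=1$ and $\|\cT_\omega\zeta\|\le\nu^{-2}$. The second equation in \eqref{eq:reduce} gives $\|\cC\zeta\|=\|u\|\lesssim1/\nu$. By Lemma~\ref{lem:lower}, there is $c'>0$ with $r_K(c'\nu^2)\gtrsim1/\nu$ for all large $\nu$. Monotonicity of $r_K$ completes the proof.
\end{proof}

\begin{cor}\label{cor:horizons}
Fix the weights and an output cost. Under {\rm(H0)}, the dynamics converge exponentially for all horizons, with at most finitely many exceptions in each bounded interval. Without {\rm(H0)}, they do so for no horizon. For $X=P=I$, condition {\rm(H0)} is observability of $(C,A-A^\top)$.
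\end{cor}

\begin{proof}
Only the first claim needs an argument. By \eqref{eq:obs}, the pair $(N,H_\omega)$ is observable for large $\omega$. Its observability matrix is polynomial in $\omega$, so only finitely many frequencies can carry a standing wave. For each of them, $T$ must be a zero of the determinant of the lower right block of $e^{H_\omega T}$. This is an entire function of $T$ that equals $1$ at $T=0$.
\end{proof}

Exceptional horizons occur even for minimal systems with one input and one output.

\begin{exmp}\label{ex:wave}
Let $W=I$ and $T=\arccos\frac14$, so that $\omega:=2/\sin2T=-3/\sin3T$. Identify $\R^4$ with $\mathbb C^2$, and define real linear maps by
\begin{align*}
&A=\diag(2\cot2T+3i,\ 3\cot3T+2i),\\
&Cx=\im(x_1-x_2),\qquad B^\top q=\im(e^{-3iT}q_1+e^{-2iT}q_2).
\end{align*}
The real matrix $A$ has four distinct nonreal eigenvalues, and $B^\top$ and $C$ are nonzero on both of its invariant planes. So the system is controllable and observable. The same argument gives {\rm(H0)}. However, substitution shows that
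\[
x=(e^{3it}\sin2t,\ e^{2it}\sin3t),\qquad q=\bigl(e^{3it}\sin2(T-t),\ -e^{2it}\sin3(T-t)\bigr)
\]
solves \eqref{eq:wave}. For every output cost, the optimizer therefore has nonconstant periodic orbits.
\end{exmp}

\begin{exmp}
In \cite[Example 3]{IS}, $A=B=T=1$, $x_0=0$, $W=I$ and $K=\log\cosh x+\frac12u^2$. Our assumptions hold with $C=0$. Condition {\rm(H1)} holds, and \eqref{eq:wave} forces $q=0$ and then $x=0$. Hence $r_K(\tau)\lesssim\tau^{-1/2}$. As observed in \cite{IS}, the solutions for $K$ and for $K_0=\frac12u^2$ with the same initial value differ by at most $\tau$, because $|\tanh|\le1$. Scaling the initial value to infinity gives $r_K\ge r_{K_0}$. By Theorem~\ref{thm:test}(ii), the exact rate is $r_K(\tau)\asymp\tau^{-1/2}$.
\end{exmp}

\section{Convergence for generic weights}

We first identify what makes the exponential estimate independent of the horizon.

\begin{prn}\label{prn:uniform}
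Suppose that {\rm(H0)} holds and that $(N,H_\omega)$ is observable for every real $\omega\ne0$. If $(A,B)$ is stabilizable and $(C,A)$ is detectable, then a horizon-uniform estimate \eqref{eq:exp} holds. Conversely, for an output cost and arbitrary weights, a horizon-uniform estimate implies stabilizability and detectability.
\end{prn}

\begin{proof}
The constants in \eqref{eq:rho} do not depend on $T$. By Lemma~\ref{lem:upper}, it suffices to prove \eqref{eq:obs} on $(0,T)$ for functions with $x(0)=q(T)=0$, uniformly in $T\ge1$ and $\omega\in\R$, and without the last term for large $|\omega|$.

\emph{Low frequencies.} Choose $L_1$ and $L_2$ such that $A-L_1C$ and $A^\top-L_2B^\top$ are Hurwitz. With $(f,g):=\dot z-H_0z$,
\[
\dot x=(A-L_1C)x+L_1Cx+f,\qquad-\dot q=(A^\top-L_2B^\top)q+L_2B^\top q-g .
\]
Solve the first equation forward from $0$ and the second backward from $T$. Young's convolution inequality gives \eqref{eq:obs} at $\omega=0$, uniformly in $T$. Since $H_\omega-H_0=O(|\omega|)$, the estimate persists for $|\omega|\le\omega_1$, with $\omega_1>0$ independent of $T$.

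\emph{Other frequencies.} Cover $[0,T]$ by subintervals of length one, so that almost every point lies in at most two of them. It suffices to prove the estimate on a unit interval, without boundary conditions, and to add the squares. For $|\omega|\ge\omega_0$ this is Proposition~\ref{prn:average}. For $\omega_1\le|\omega|\le\omega_0$, the observability Gramian of $(N,H_\omega)$ over $[0,1]$ is positive definite and continuous in $\omega$. Variation of constants then gives \eqref{eq:obs} with a uniform constant.

\emph{Necessity.} Let $\re\lambda\ge0$. If $Av=\lambda v$ and $Cv=0$ with $v\ne0$, take $\zeta=(\min(t,1)e^{\lambda t}v,0,0)$. If $A^\top w=\lambda w$ and $B^\top w=0$ with $w\ne0$, take $\zeta=(0,0,\min(T-t,1)e^{\lambda(T-t)}w)$. In both cases $\zeta\in D(J)$ and $\cC\zeta=0$. As $T\to\infty$, $\|J\zeta\|$ stays bounded while $\|\zeta\|\to\infty$. Lemma~\ref{lem:lower} with $\omega=0$ excludes a horizon-uniform estimate.
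\end{proof}

The next result shows that the conditions on the weights hold almost always. It assumes nothing about $A$.

\begin{prn}\label{prn:generic}
Let $B\ne0$. There is a nonzero polynomial $\Psi$ on pairs of symmetric $n\times n$ matrices, depending only on $A,B,C$, with the following property. If $X,P$ are positive definite and $\Psi(X,P)\ne0$, then {\rm(H1)} holds and there is no standing wave on any horizon. If also $C\ne0$, then {\rm(H0)} holds and $(N,H_\omega)$ is observable for every real $\omega\ne0$.
\end{prn}
\begin{proof}
See Appendix~\ref{app:generic}. The idea is that the bad weights at one frequency have codimension two, while a change of frequency only rescales the weights.
\end{proof}

\begin{thm}\label{thm:generic}
Let $B\ne0$, and let the weights satisfy $\Psi(X,P)\ne0$. Such weights form an open dense set of full measure. For every cost satisfying Assumptions~\ref{ass:lip} and~\ref{ass:conv}, the following hold.
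\begin{itemize}
\item[(i)] If $C\ne0$, the dynamics converge exponentially for every $T>0$.
\item[(ii)] If $C\ne0$, $(A,B)$ is stabilizable and $(C,A)$ is detectable, the exponential estimate is horizon-uniform.
\item[(iii)] If $C=0$, the dynamics converge and $r_K(\tau)\lesssim\tau^{-1/2}$ for every $T>0$.
\end{itemize}
For output costs, no choice of weights removes the need for stabilizability and detectability in {\rm(ii)}, or improves the exponent in {\rm(iii)}.
\end{thm}

\begin{proof}
Combine Proposition~\ref{prn:generic} with Theorem~\ref{thm:test} and Proposition~\ref{prn:uniform}.
\end{proof}

\begin{exmp}\label{ex:pendulum}
Consider the linearized inverted pendulum with an output cost on the angle:
\[
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix}.
\]
It is controllable and observable. Since $A=A^\top$, identity weights give exponential convergence on no horizon. Now take $X=I$ and $P=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. The eigenvalues of $PX$ are simple, and the eigenvectors $(1,\pm1)$ are not in $\ker C$, so {\rm(H0)} holds. A solution of $\dot z=H_\omega z$ with $x_1=q_2=0$ satisfies $\dot q_1=0$, $x_2=-2\omega q_1$ and $\dot x_2=\omega q_1$. It therefore vanishes when $\omega\ne0$. By Proposition~\ref{prn:uniform}, this change of $P$ gives a horizon-uniform exponential estimate.
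\end{exmp}

\section{Exact rates}

It remains to describe weights for which the dynamics converge, but not exponentially. We call the wave speeds \emph{commensurate} if all ratios $\sigma_i/\sigma_j$ are rational. Let $G:=W^{-1}(J-\cC^*\cC)$ be the generator of \eqref{eq:error} for the cost $K_0$.

\begin{prn}\label{prn:spectrum}
Suppose that the wave speeds are commensurate, that there is no standing wave, and that {\rm(H0)} fails. Then there is an integer $k\ge1$ such that
\begin{equation}\label{eq:resolvent}
\|(i\omega-G)^{-1}\|\lesssim(1+|\omega|)^{2k},\qquad\omega\in\R,
\end{equation}
and, for every large integer $\nu$, $G$ has an eigenvalue $s_\nu$ with $\im s_\nu\asymp\nu$ and $-\re s_\nu\asymp\nu^{-2k}$.
\end{prn}
\begin{proof}
See Appendix~\ref{app:spectrum}.
\end{proof}

\begin{thm}\label{thm:rates}
Fix $A,B,C,T$ and weights with commensurate wave speeds. Exactly one of the following holds, and it holds for all output costs and all $x_0$.
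\begin{itemize}
\item[(i)] There is a standing wave, and the dynamics do not converge.
\item[(ii)] There is no standing wave, {\rm(H0)} holds, and the dynamics converge exponentially.
\item[(iii)] There is no standing wave, {\rm(H0)} fails, and the dynamics converge with
\[
r_K(\tau)\asymp\tau^{-1/(2k)},
\]
where the integer $k\ge1$ does not depend on $K$ or $x_0$.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:test}, only the rate in (iii) remains to be proved. Since $\cT_\omega+\cC^*\cC=W(i\omega-G)$, the upper bound follows from \eqref{eq:resolvent} and Lemma~\ref{lem:upper}(b). Write $s_\nu=-\delta+i\omega$, and take an eigenvector with $\|\zeta\|_W=1$. Then $\cT_\omega\zeta+\cC^*\cC\zeta=\delta W\zeta$ and $\|\cC\zeta\|^2=\delta$. Lemma~\ref{lem:lower} with $g=\cC\zeta$ gives $r_K(c'\nu^{2k})\gtrsim1/\nu$ for some $c'>0$ and all large $\nu$. The lower bound follows by monotonicity.
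\end{proof}

For the pendulum with $W=I$, condition (H1) holds. Moreover, \eqref{eq:wave} gives $x_1=0$ and $\dot x_2=0$, hence $x=0$ and $q=0$. By Theorems~\ref{thm:test} and~\ref{thm:rates}, its rate is exactly $\tau^{-1/2}$ on every horizon. The last two examples show that every $k$ occurs and that commensurability cannot be dropped.

\begin{exmp}\label{ex:chain}
Take the chain of integrators $\dot x_1=x_2,\dots,\dot x_n=u$, with $C=0$, $U=1$ and $X=P=\diag(1,2,4,\dots,2^{n-1})$. Then $r_K(\tau)\asymp\tau^{-1/(2n)}$ for every output cost and every horizon, as verified in Appendix~\ref{app:chain}. By Theorem~\ref{thm:generic}, an arbitrarily small change of the weights improves the rate to $\tau^{-1/2}$.
\end{exmp}

\begin{exmp}
Let $n=4$, $T=1$ and $\mathbf 1=(1,1,1,1)^\top$. Take $K=K_0$, $U=1$, $P=I$, and
\[
A=I-\tfrac12\mathbf 1\mathbf 1^\top,\quad B=(0,0,1,-1)^\top,\quad Cx=(x_3,x_4),\quad X=\diag(1,\theta^2,1,1),
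\]
with $\theta>0$. Let $\psi$ be any positive function with $\psi(\tau)\to0$. We claim that, for a residual set of $\theta$, the dynamics converge but $\limsup_{\tau\to\infty}r_K(\tau)/\psi(\tau)=\infty$.

Since $A=A^\top$ and $A^2=I$, eliminating $q=(\dot x-Ax)/\omega$ from \eqref{eq:wave} gives
\[
\ddot x=x-\omega^2Xx,\qquad x(0)=0,\qquad\dot x(1)=Ax(1),\qquad x_3=x_4=0 .
\]
The condition $q_3=q_4$ is then automatic. The terminal condition says that $x_1(1)+x_2(1)=0$ and $\dot x_j(1)=x_j(1)$ for $j=1,2$. The problem $-\ddot f=\lambda f$, $f(0)=0$, $\dot f(1)=f(1)$ has the eigenvalues $\alpha_a^2$, where $\alpha_a\ge0$ are the roots of $\tan\alpha=\alpha$. Its eigenfunctions satisfy $f(1)\ne0$. Hence a standing wave exists exactly when $\theta$ belongs to
\[
\Theta:=\Bigl\{\sqrt{(1+\alpha_a^2)/(1+\alpha_b^2)}:\ a,b\ge0\Bigr\}.
\]
This set is countable, and it is dense in $(0,\infty)$ because $\alpha_a\sim a\pi$.

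Let $\zeta$ correspond to a standing wave at $\theta_0\in\Theta$. For nearby $\theta$ we have $\cC\zeta=0$ and $\|\cT_\omega\zeta\|=O(|\theta-\theta_0|)$. By Lemma~\ref{lem:lower}, there is $c_0=c_0(\theta_0)>0$ such that $r_K(\tau)\ge c_0$ whenever $\tau|\theta-\theta_0|\le c_0$. For each $j\in\mathbb N$, the set of $\theta$ such that $r_K(\tau)>j\psi(\tau)$ for some $\tau\ge j$ therefore contains an open neighborhood $O_j$ of $\Theta$. The set $\bigl(\bigcap_jO_j\bigr)\setminus\Theta$ is residual, and the claim follows from Theorem~\ref{thm:test}(i).
\end{exmp}

\section{Conclusions and Outlook}

Generic weights spread the dissipation from a single penalized output to all variables of the optimizer. This gives global exponential convergence without strict convexity, and stabilizability and detectability decide whether the estimate survives long horizons. Identity and diagonal weights can lie in the exceptional set, where permanent oscillations and slow convergence occur.

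Our results do not say which weights maximize the exponent $\gamma$ under a bound on the wave speeds, which is the relevant constraint for explicit discretizations. They also rely on Assumption~\ref{ass:conv}. Singular problems, and those strictly convex costs of \cite{IS} that lack uniform curvature in the control, are not covered.

\appendix
\section{Proofs}

\subsection{A proof of Proposition \ref{prn:average}}\label{app:average}

In balanced coordinates $H_\omega=H_0+\omega\Gamma$, where $\Gamma=\left(\begin{smallmatrix}0&\Sigma\\-\Sigma&0\end{smallmatrix}\right)$ is skew-symmetric. Hence $\|e^{H_\omega t}\|\le e^{\|A\||t|}$. With $\mathsf c=\cos(\theta\Sigma)$ and $\mathsf s=\sin(\theta\Sigma)$,
\[
e^{-\theta\Gamma}H_0e^{\theta\Gamma}=\begin{pmatrix}\mathsf cA\mathsf c-\mathsf sA^\top\mathsf s&\mathsf cA\mathsf s+\mathsf sA^\top\mathsf c\\\mathsf sA\mathsf c+\mathsf cA^\top\mathsf s&\mathsf sA\mathsf s-\mathsf cA^\top\mathsf c\end{pmatrix}=\bar H+Q(\theta).
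\]
Here $\bar H=\diag(\Omega_1,\dots,\Omega_d,\Omega_1,\dots,\Omega_d)$, and $Q$ is a finite sum of harmonics with nonzero frequencies. So $Q$ has a bounded primitive. The matrix $Y(t)=e^{-\omega t\Gamma}e^{H_\omega t}$ solves $\dot Y=(\bar H+Q(\omega t))Y$, and $Y$ and $\dot Y$ are bounded on $[0,t_1]$ uniformly in $\omega$. Integration by parts gives $\int_0^tQ(\omega a)Y(a)\,da=O(1/|\omega|)$. By Gronwall's inequality, $Y(t)=e^{\bar Ht}+O(1/|\omega|)$, which is \eqref{eq:average}.

Since the $\sigma_j$ are positive and distinct, the Riemann--Lebesgue lemma gives
\[
\|Cx\|^2\longrightarrow\frac12\sum_j\int_0^{t_1}\bigl(|C_je^{\Omega_jt}v_j|^2+|C_je^{\Omega_jt}w_j|^2\bigr)\,dt .
\]
The same limit holds for $\|B^\top q\|^2$, with $B_j^\top$ in place of $C_j$. These are quadratic forms in $(v,w)$. The first limit is positive definite under (H0), and the sum of the two is positive definite under (H1). So the corresponding Gramian is uniformly positive definite for large $|\omega|$. Finally, any $z\in H^1(0,t_1)$ differs from $e^{H_\omega t}z(0)$ by $O(\|\dot z-H_\omega z\|)$, uniformly in $t$ and $\omega$. This proves both versions of \eqref{eq:obs}.

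\subsection{A proof of Proposition \ref{prn:generic}}\label{app:generic}

All sets below are semialgebraic. We use two standard facts \cite[Sections 2.8 and 9.3]{BCR}. If all nonempty fibers of a semialgebraic map have dimension at most (at least) $e$, then the dimension of its domain is at most (at least) that of its image plus $e$. A semialgebraic set of positive codimension lies in the zero set of a nonzero polynomial.

We also use the following observation. Let $Z\in\R^{n\times r}$ have rank $r$. The equation $XZ=\widetilde Z$ has a symmetric solution $X$ only if $Z^\top\widetilde Z$ is symmetric. If solutions exist, they form an affine space of codimension $n$ for $r=1$, and $2n-1$ for $r=2$.

Let $\mathbf b$ be a nonzero column of $B$ and, if $C\ne0$, let $\mathbf c^\top$ be a nonzero row of $C$. The space of symmetric pairs $(X,P)$ has dimension $D:=n(n+1)$.

\emph{Step 1: high frequencies.} Let $\mathcal P$ be the set of positive definite pairs such that $(PX,\mathbf b)$ is controllable and, if $C\ne0$, $(\mathbf c^\top,PX)$ is observable. These conditions say that a polynomial $\Psi_0$, a product of Kalman determinants, does not vanish. To see that $\Psi_0\not\equiv0$, take $X=I$ and a matrix $P$ with simple eigenvalues and no eigenvector orthogonal to $\mathbf b$ or $\mathbf c$. The set $\mathcal P$ is invariant under positive scaling.

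On $\mathcal P$, no eigenvector of $XP$ is orthogonal to $\mathbf b$. Since $XP$ is diagonalizable, its eigenvalues are simple and all $B_j\ne0$. Thus (H1) holds. In the same way (H0) holds if $C\ne0$.

In Steps 2 and 3 we fix the frequency $\omega=1$.

\emph{Step 2: invariant lines.} Suppose that $C\ne0$. Let $\mathcal Z_1$ consist of the pairs in $\mathcal P$ for which $H_1$ has a real eigenvector $(v,w)$ with $\mathbf c^\top v=\mathbf b^\top w=0$. The eigenvalue equations are
\[
Pw=(\lambda-A)v,\qquad Xv=-(\lambda+A^\top)w .
\]
They show that both $v$ and $w$ are nonzero, so they impose $2n$ conditions on $(X,P)$. The normalized eigenvector and $\lambda$ depend on at most $2n-2$ parameters. Hence $\dim\mathcal Z_1\le D-2$. If $C=0$, put $\mathcal Z_1=\varnothing$.

\emph{Step 3: invariant planes.} Let $\mathcal Z_2$ consist of the pairs in $\mathcal P$ for which $H_1$ has a real invariant plane inside $\{\mathbf b^\top q=0\}$. We show that $\dim\mathcal Z_2\le D-2$. A basis matrix $\binom{Z_1}{Z_2}$ of such a plane satisfies, for some $R\in\R^{2\times2}$,
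\begin{equation}\label{eq:plane}
\mathbf b^\top Z_2=0,\qquad PZ_2=Z_1R-AZ_1,\qquad XZ_1=-Z_2R-A^\top Z_2 .
\end{equation}

\emph{Case 1: $Z_1$ and $Z_2$ have rank two.} The triples $(Z_1,Z_2,R)$ with $\mathbf b^\top Z_2=0$ depend on $4n+2$ parameters. Put $E:=Z_2^\top Z_1$. Symmetry of $Z_2^\top PZ_2$ and $Z_1^\top XZ_1$ requires that $ER$ and $E^\top R$ both have the same skew-symmetric part as $Z_2^\top AZ_1$. These are two scalar affine equations for $R$. The linear map sending $E$ to the functional $R\mapsto(ER)_{12}-(ER)_{21}$ is injective, so the rank of the two equations is $\dim\operatorname{span}\{E,E^\top\}$.

For fixed $Z_2$, the map $Z_1\mapsto E$ is linear and onto. Rank one requires $E=\pm E^\top$, a condition of codimension at least one. Rank zero requires $E=0$, a condition of codimension four. For every value of the rank, the admissible triples thus have dimension at most $4n$.

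Each triple imposes $4n-2$ conditions on $(X,P)$. So the solutions $(Z_1,Z_2,R,X,P)$ of \eqref{eq:plane} form a set of dimension at most $D+2$. Changes of basis in the plane show that its nonempty fibers over $(X,P)$ have dimension at least four. Its projection therefore has dimension at most $D-2$.

\emph{Case 2: $Z_2$ has rank less than two.} The plane contains a vector $(v,0)$ with $|v|=1$. It is spanned by this vector and its image $(Av,w)$, where $w=-Xv$ and $\mathbf b^\top w=0$. Invariance means that
\[
(A^2v+Pw,\ -XAv-A^\top w)=\alpha(v,0)+\beta(Av,w).
\]
Multiplying the second component by $v^\top$ gives $0=\beta v^\top w$. Since $v^\top w<0$, we get $\beta=0$, and so
\[
Xv=-w,\qquad XAv=-A^\top w,\qquad Pw=\alpha v-A^2v .
\]
If $Av$ were a multiple of $v$, then $w$ would be an eigenvector of $XP$ orthogonal to $\mathbf b$, which is impossible on $\mathcal P$. Thus $v$ and $Av$ are independent, $n\ge2$, and the equations impose $3n-1$ conditions on $(X,P)$. The data $(v,w,\alpha)$ depend on at most $2n-1$ parameters. These pairs form a set of dimension at most $D-n\le D-2$.

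\emph{Case 3: $Z_1$ has rank less than two.} The plane contains $(0,w)$ with $|w|=1$ and $\mathbf b^\top w=0$. Its image is $(v,-A^\top w)$, where $v=Pw$. The same computation gives
\[
Pw=v,\qquad PA^\top w=Av,\qquad Xv=(A^\top)^2w-\alpha w .
\]
Again $w$ and $A^\top w$ are independent, since otherwise $w$ is an eigenvector of $XP$. There are $3n-1$ conditions and at most $2n-1$ parameters, as in Case 2.

\emph{Step 4: all frequencies.} For $\omega>0$, the matrix $H_\omega$ for the weights $(X,P)$ is the matrix $H_1$ for $(\omega X,\omega P)$. The substitution $q\mapsto-q$ reverses the sign of $\omega$. The positive multiples of elements of $\mathcal Z_1\cup\mathcal Z_2$ form a set of dimension at most $D-1$. Choose a nonzero polynomial $\Psi_1$ vanishing on it, and put $\Psi:=\Psi_0\Psi_1$.

Let $\Psi(X,P)\ne0$ and $\omega\ne0$. Every real invariant subspace of dimension at least two contains an invariant plane. By Step 3, the unobservable subspace of $(N,H_\omega)$ has dimension at most one. By Step 2, it is zero if $C\ne0$. A standing wave, which may be taken real, would place the independent vectors $z(0)=(0,q(0))$ and $H_\omega z(0)=(\omega Pq(0),-A^\top q(0))$ in this subspace. So there is no standing wave on any horizon.

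\subsection{A proof of Proposition \ref{prn:spectrum}}\label{app:spectrum}

The proof of Theorem~\ref{thm:test}(i) gives condition (a) of Lemma~\ref{lem:upper} at each frequency. Together with $\|\cC\zeta\|^2=\re\langle(\pm\cT_\omega+\cC^*\cC)\zeta,\zeta\rangle$, this shows that $\cT_\omega+\cC^*\cC$ and its adjoint are bounded below. Hence $i\R$ lies in the resolvent set of $G$. Since $G$ is dissipative for $\|\cdot\|_W$, all its eigenvalues have negative real part. It remains to study large frequencies, and we use balanced coordinates.

\emph{Step 1: the characteristic determinant.} For large $|s|$, eliminate $u$ from $(s-G)\zeta=f$. Then $y=(x,p)$ solves $\dot y=\mathsf H(s)y+\tilde f$, where $\|\tilde f\|\lesssim\|f\|$ and
\[
\mathsf H(s)=\begin{pmatrix}A&-s\Sigma-B(sU+I)^{-1}B^\top\\-s\Sigma-C^\top C&-A^\top\end{pmatrix}.
\]
The matrix $\mathsf H(s)/s$ is holomorphic in $1/s$ near zero. At $1/s=0$ it is symmetric with eigenvalues $\pm\sigma_j$, whose eigenspaces consist of the vectors $(\mp v,v)$ with $v$ in block $j$. For $\sigma\in\{\pm\sigma_j\}$, let $\Pi_\sigma$ be the Riesz projection for the eigenvalues near $\sigma$. It is holomorphic in $1/s$, and $(\mathsf H(s)/s-\sigma)\Pi_\sigma$ vanishes at $1/s=0$. Therefore $D_\sigma:=(\mathsf H(s)-s\sigma)\Pi_\sigma$ is also holomorphic in $1/s$, and
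\begin{equation}\label{eq:split}
e^{\mathsf H(s)t}=\sum_\sigma e^{s\sigma t}e^{D_\sigma t}\Pi_\sigma .
\end{equation}
This matrix is bounded for $|t|\le T$, bounded $\re s$ and large $|s|$. Let $\Delta(s)$ be its lower right $n\times n$ block at $t=T$. For such $s$, apply variation of constants with $x(0)=0$ and $p(T)=0$. If $\det\Delta(s)=0$, then $s$ is an eigenvalue of $G$ of geometric multiplicity at most $n$. Otherwise
\begin{equation}\label{eq:det}
\|(s-G)^{-1}\|\lesssim|\det\Delta(s)|^{-1}.
\end{equation}

By commensurability there is $\beta>0$ with $\beta\sigma_jT\in2\pi\mathbb Z$ for all $j$. Put $s=i\beta\nu+\lambda$ and $\varepsilon=1/\nu$, with $\nu\in\mathbb Z$. Then $e^{s\sigma T}=e^{\lambda\sigma T}$ and $1/s=\varepsilon/(i\beta+\varepsilon\lambda)$. Hence
\[
\det\Delta(i\beta\nu+\lambda)=\mathsf d(\lambda,1/\nu)
\]
for a function $\mathsf d$ that is holomorphic near $\mathbb C\times\{0\}$. By the form of the eigenspaces,
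\begin{equation}\label{eq:d0}
\mathsf d(\lambda,0)=\prod_j\det\tfrac12\bigl(e^{\lambda\sigma_jT}E_j^++e^{-\lambda\sigma_jT}E_j^-\bigr),
\end{equation}
where the invertible matrix $E_j^\pm$ represents $e^{D_{\pm\sigma_j}T}$ on its eigenspace at $1/s=0$. Thus $\mathsf d(\lambda,0)\ne0$ for large real $\lambda$, and $\mathsf d(\cdot,0)$ has finitely many zeros on the segment $i[0,\beta]$. It has at least one. Otherwise \eqref{eq:det} and Lemma~\ref{lem:upper}(b) would give exponential convergence for $K_0$, contrary to Theorem~\ref{thm:test}(ii).

Around each of these zeros choose a closed disc containing no other zero. By \eqref{eq:det}, the resolvent at $i\beta\nu+\lambda$ is bounded, uniformly for large $|\nu|$, when $\lambda$ lies on a boundary circle or on the segment outside the discs.

\emph{Step 2: the exponent is even.} The following argument is familiar from the local theory of stable polynomials \cite{Knese}. By the Weierstrass preparation theorem and Puiseux's theorem, there are finitely many convergent series $\phi(\theta)=\sum_jc_j\theta^j$, each with an integer $r\ge1$ and with $c_0\in i\R$, such that for small $\varepsilon$ the zeros of $\mathsf d(\cdot,\varepsilon)$ in the discs are exactly the values $\phi(\theta)$ with $\theta^r=\varepsilon$.

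Fix one series, and take $\theta=\nu^{-1/r}e^{i\pi h/r}$ with $h=0,\dots,2r-1$ and $\nu$ large. Then $\theta^r=\pm1/\nu$, so $\phi(\theta)\pm i\beta\nu$ is an eigenvalue of $G$ and $\re\phi(\theta)<0$. Let $j\ge1$ be the least index for which some of the numbers $a_h:=\re(c_je^{i\pi hj/r})$ is nonzero. Letting $\nu\to\infty$ shows that all $a_h\le0$, so their sum is negative. But $\sum_he^{i\pi hj/r}=0$ unless $2r$ divides $j$. Hence $j=2rk_\phi$ for an integer $k_\phi\ge1$, and $a_h=\re c_j<0$ for all $h$. We conclude that $-\re\phi(\theta)\asymp\nu^{-2k_\phi}$. With $k:=\max_\phi k_\phi$, this gives the eigenvalues $s_\nu$.

\emph{Step 3: the resolvent in the discs.} Let $\Pi$ be the Riesz projection of $G$ for one of the discs translated by $i\beta\nu$. The bounds on the circle show that $\Pi$ is bounded uniformly in $\nu$. By the maximum principle, so is $(s-G)^{-1}(I-\Pi)$ inside the disc. By \eqref{eq:det}, each eigenvalue is a pole of the resolvent whose order is at most its multiplicity as a zero of $\det\Delta$. Its geometric multiplicity is at most $n$. The number of zeros in the disc is constant for large $|\nu|$, so the rank of $\Pi$ is bounded.

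It remains to estimate the resolvent of a dissipative matrix of bounded size, for which we follow the idea of \cite{DS}. In a $\|\cdot\|_W$-orthonormal Schur basis, the restriction of $G$ to the range of $\Pi$ is a triangular matrix $G_\Pi=(g_{ab})$. Dissipativity gives $|g_{ab}|^2\le4|\re g_{aa}||\re g_{bb}|$ for $a\ne b$. Put $Y:=\diag(|i\omega-g_{aa}|^{-1/2})$. The triangular matrix $Y(i\omega-G_\Pi)Y$ has diagonal entries of modulus one and other entries of modulus at most two. Its inverse is therefore bounded in terms of its size alone. By Step 2,
\[
\|(i\omega-G_\Pi)^{-1}\|\lesssim\max_a|\re g_{aa}|^{-1}\lesssim|\nu|^{2k}.
\]
Since $|\omega|\asymp|\nu|$, this proves \eqref{eq:resolvent}.

\subsection{Verification of Example \ref{ex:chain}}\label{app:chain}

In \eqref{eq:wave}, $q_n=0$ gives $\dot x_n=0$, so $x_n=0$. The equation for $\dot q_n$ then gives $q_{n-1}=0$, and by induction there is no standing wave. Condition (H0) fails since $C=0$. So Theorem~\ref{thm:rates}(iii) applies, and we must show that $k=n$.

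Let $\zeta=(x,u,p)$ be an eigenvector of $G$ whose eigenvalue $s$ is large and has bounded real part. Then $-\re s=\|u\|^2/\|\zeta\|_W^2$ and
\[
\dot x_j=x_{j+1}-s\sigma_jp_j,\qquad\dot p_j=-s\sigma_jx_j-p_{j-1},
\]
where $p_0:=0$ and $x_{n+1}:=u=-p_n/(s+1)$.

Each component $f$ of $\zeta$ is a combination of $2n$ exponentials with exponents $\pm s\sigma_j+O(1)$. These are asymptotically orthogonal in $L^2(0,T)$, so $\|\dot f\|\asymp|s|\|f\|$. The equations give
\[
\|p_n\|\lesssim|s|\|u\|,\quad\|x_j\|\lesssim\|p_j\|+\|x_{j+1}\|,\quad\|p_{j-1}\|\lesssim|s|(\|p_j\|+\|x_j\|).
\]
Hence $\|\zeta\|\lesssim|s|^n\|u\|$ and $-\re s\gtrsim|s|^{-2n}$. Applied to $s_\nu$, this gives $k\le n$.

For the converse, group the coordinates into the pairs $(x_j,p_j)$. Then $\mathsf H(s)/s$ is a constant block diagonal matrix plus a block tridiagonal matrix of size $O(1/|s|)$. The Neumann series for its resolvent shows that block $(a,b)$ of each $\Pi_\sigma$ is $O(|s|^{-|a-b|})$. The $\Pi_\sigma$ have rank one, so by \eqref{eq:split} the same bound holds for the blocks of $e^{\mathsf H(s)t}$ and for the entries of $\Delta(s)$.

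At $1/s=0$, first-order perturbation theory gives $D_\sigma=\Pi_\sigma\diag(A,-A^\top)\Pi_\sigma=0$. Thus $\Delta_{jj}(s)=\cosh(s\sigma_jT)+O(1/|s|)$. Take $\beta=2\pi/T$. By \eqref{eq:d0} and Hurwitz's theorem, there are eigenvalues $s=i\beta\nu+i\pi/(2T)+o(1)$. For these, $|\Delta_{jj}(s)|\to1$ when $j\ge2$, because $\sigma_j$ is even. Solving rows $2,\dots,n$ of $\Delta(s)p(0)=0$ by a Neumann series gives $|p_j(0)|\lesssim|s|^{1-j}|p_1(0)|$. It follows that $\|p_n\|\lesssim|s|^{1-n}|p_1(0)|$. Also $|p(0)|\lesssim\|\zeta\|$, since $e^{\mathsf H(s)t}$ is bounded for $|t|\le T$. Therefore $\|u\|\lesssim|s|^{-n}\|\zeta\|$ and $-\re s\lesssim|s|^{-2n}$. By \eqref{eq:resolvent}, $k\ge n$.

\end{document}
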